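\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\IB}{\mathrm{IB}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adv}{\mathrm{adv}}

\begin{document}

\title{Interference Coordination with an Observer of Limited Memory: From Types to Distributions through the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical coordination controls the type of the interference at an external observer, and strong coordination controls its whole distribution. We determine the exact trade-off between the two, for discrete memoryless channels, by giving the observer $n\mu$ bits of memory for a block of $n$ symbols. We treat two models. In the first, the observer reads the block once, with rewritable memory and unlimited computation, and the code uses public coins which all parties see at the same time. In the second, the code is fixed and known, and the observer records the answers to $n\mu$ adaptive questions, each computed by a circuit of size at most $2^{n\kappa}$. In the first model, and in the second as $\kappa\to0$, the soft-covering threshold is the information bottleneck function at $\mu$ in place of the mutual information, with a strong converse. In the same two settings we obtain the capacity region of adaptive interference coordination over a finite compound channel, for encoders without private randomness. We also obtain the secrecy capacity of a general wiretap channel under the coordination constraint. In the second setting we characterize the rate region of two-node coordination, which runs from the empirical region to the strong region as $\mu$ grows.
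\end{abstract}

\section{Introduction}
A transmitter which shares its medium with other devices has to control what they see of its signal. Bandemer and El Gamal \cite{bandemer} limited the information rate delivered to such a device. Blasco-Serrano, Thobaben and Skoglund \cite{serrano} prescribed the type of its observation. Mylonakis, Stavrou and Skoglund \cite{mylonakis} extended this to a compound channel, with a precision $\Delta_s$ that depends on the unknown state $s$. Cervia, Oechtering and Skoglund \cite{cervia} prescribed the distribution of the entire observed block. These criteria follow the empirical and the strong coordination of \cite{cpc}, and they lead to very different answers. A constraint on the type only restricts the input distribution. A constraint on the distribution also forces the rate of the codebook up to $I(X;Z)$, where $X$ is the input and $Z$ the observation \cite{wyner,hanverdu}. This can rule out communication altogether.

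In this work, we regard the two criteria as the ends of one scale. A type takes $O(\log n)$ bits to store, whereas the strong criterion protects against an observer which stores everything. We therefore add to the set-up of \cite{mylonakis} a second state-dependent measure of precision: in state $s$, an observer with $n\mu_s$ bits of memory should be unable to tell the interference from i.i.d.\ noise. Standard arguments show that a codebook rate above $\min\{\mu,I(X;Z)\}$ suffices against a one-pass observer with memory $\mu$. One either counts the observers or applies ordinary soft covering. We show, in the two models of Section \ref{s:prelim}, that the exact threshold is
\begin{equation}
\IB_\mu(X;Z)\triangleq\max\big\{I(X;T):\ X-Z-T,\ I(Z;T)\le\mu\big\}.
\label{eq:ib}
\end{equation}
This can be smaller than $\min\{\mu,I(X;Z)\}$ by an arbitrarily large factor. At rates between the two, the observation determines the message and the observer has room to store the message. Even so, it cannot detect that a code is in use.

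The closest earlier results are the following. Cuff \cite{cuff} gave an inner bound for channel synthesis against tests which see a window of consecutive symbols. Our observers may summarize the whole block. Observers with bounded storage go back to Maurer \cite{maurer} and, in pseudorandomness, include those of Nisan and Zuckerman \cite{nz}. Noise is known to help in fooling them \cite{hlv,fk}, but these works do not determine the exact rate. The function \eqref{eq:ib} is the information bottleneck \cite{ww,tishby}. It gives the capacity of a relay which does \emph{not} know the codebook \cite{sanderovich}, and the same trade-off governs privacy amplification of an \emph{i.i.d.}\ source against bounded storage \cite{watanabe}. In our problem the input is a codeword, and the observer may tailor what it stores to the codebook. Our main tool for dealing with this is Lemma \ref{lem:sub}. It shows that a hypercontractive inequality between the message and the memory passes to a random subcode, as long as the message is far from being decoded.

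Our results are organized in three steps:
\begin{enumerate}
\item[(R1)] Soft-covering theorems with strong converses, for streaming observers with public coins (Theorem \ref{th:stream}) and for query observers with fixed codes (Theorem \ref{th:query});
\item[(R2)] In both models, the capacity region of adaptive interference coordination for encoders without private randomness (Theorem \ref{th:compound}), and the capacity of confidential interference coordination over a single channel (Theorem \ref{th:secret});
\item[(R3)] In the query model, the rate region of two-node coordination (Theorem \ref{th:twonode}).
\end{enumerate}
We do not determine the threshold for a \emph{fixed} code against a streaming observer with unlimited computation. It lies between $\IB_\mu(X;Z)$ and $\min\{\mu,I(X;Z)\}$.

\section{Preliminaries}
\label{s:prelim}
All alphabets are finite and $\log$ has base $2$. The variational distance of two probability mass functions (PMFs) is $V(P,Q)\triangleq\sum_a|P(a)-Q(a)|\in[0,2]$. For a PMF $P$ and a channel $W$, we write $PW$ for the output PMF and $I(P,W)$ for the mutual information. The smallest positive value of $P$ is $P_{\min}$, and $[N]\triangleq\{1,\dots,N\}$. A set of rate $R$ has $\lceil2^{nR}\rceil$ elements.

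We use the following standard properties of \eqref{eq:ib} (see \cite{ww}). An alphabet $\mathbb T$ with $|\mathbb Z|+1$ letters suffices for $T$. The function $\mu\mapsto\IB_\mu(X;Z)$ is concave and nondecreasing. It is at most $\min\{\mu,I(X;Z)\}$, and it equals $I(X;Z)$ for $\mu\ge H(Z)$. In particular,
\begin{equation}
0\le\IB_\mu(X;Z)-\IB_{\mu'}(X;Z)\le\mu-\mu',\qquad 0\le\mu'\le\mu.
\label{eq:lip}
\end{equation}
From now on, $\mu>0$ and $\kappa>0$.

\begin{definition}[Public coins]
Public coins are independent finite random variables $\Omega=(\Omega_1,\dots,\Omega_n)$, independent of messages and keys. The coin $\Omega_i$ is announced to everybody, including the observer, just before the $i$-th channel use. In a \emph{publicly randomized} code, $X_i$ may depend on $\Omega_1,\dots,\Omega_i$ and the decoder may depend on $\Omega$. A \emph{fixed} code has constant $\Omega$.
\end{definition}

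\begin{definition}[Streaming observer]
A streaming observer with memory $\mu$ has at most $2^{n\mu}$ states and a fixed initial state $O_0$. It computes
\[
O_i=\varphi_i(O_{i-1},Z_i,\Omega_1,\dots,\Omega_i),\qquad i=1,\dots,n,
\]
with arbitrary maps $\varphi_i$. Its record is $O\triangleq O_n$. The coins do not count against its memory.
\end{definition}

\begin{definition}[Query observer]
A $(\mu,\kappa)$-query observer is a binary decision tree of depth at most $n\mu$. Each internal node evaluates a Boolean circuit, with at most $2^{n\kappa}$ gates of fan-in two, on a letter-by-letter binary encoding of $Z^n$. Its record $O$ is the leaf which is reached.
\end{definition}

Only the evaluation of a question is restricted. The choice of the questions and the processing of the record may use unlimited computation and the entire code. For large $n$, this class includes every interactive protocol in which sensors that see $o(n)$ symbols each exchange $n\mu$ bits in total. It also includes every streaming observer with memory $\mu$ whose updates have circuits of size $2^{o(n)}$.

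\begin{definition}[$\mu$-coordination]
\label{def:coord}
Let $Q$ be a PMF on $\mathbb Z$ and put $\Theta=\Omega$. Let $\tilde O$ be the record which an observer produces when $Z^n$ is replaced by a sequence with law $Q^n$, independent of $\Theta$. We call this the \emph{ideal law}. The advantage of a class of observers is
\[
\adv\triangleq\max_{\text{observers}}V\big(p_{\Theta,O},\,p_{\Theta,\tilde O}\big).
\]
In the \emph{streaming model}, codes are publicly randomized, and $Z^n$ is $\mu$-coordinated with $Q$ if $\adv\to0$ for streaming observers with memory $\mu$. In the \emph{query model}, codes are fixed, and $Z^n$ is $\mu$-coordinated with $Q$ if, for some $\kappa>0$, $\adv\to0$ for $(\mu,\kappa)$-query observers. The coordination is \emph{confidential} if the same holds with $\Theta=(\Omega,M)$, where $M$ is the message.
\end{definition}

\begin{remark}
A randomly chosen observer does no better, by averaging. Both kinds of observer can record the type, so $\mu$-coordination implies empirical coordination. For $\mu\ge\lceil\log|\mathbb Z|\rceil$ they can record $Z^n$, and $\mu$-coordination is strong coordination given $\Theta$.
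\end{remark}

\section{Soft Covering with Limited Memory}
Fix a PMF $P$ on $\mathbb X$ and a discrete memoryless channel (DMC) $W$ from $\mathbb X$ to $\mathbb Z$. Let $(X,Z)$ have law $P(x)W(z|x)$ and let $Q=PW$. A codebook consists of words $x^n(1),\dots,x^n(N)$, where $\frac1n\log N\to R$. A uniformly chosen word is sent over $W$. The codebook is \emph{random} if its letters are i.i.d.\ with law $P$. A sequence of codebooks has \emph{composition $P$} if the type of the transmitted word tends to $P$ in probability.

\begin{theorem}
\label{th:stream}
Consider streaming observers with memory $\mu$. If $R>\IB_\mu(X;Z)$, then the random codebook with public coins $\Omega_i=(x_i(1),\dots,x_i(N))$ has $\adv\to0$ exponentially fast. If $R<\IB_\mu(X;Z)$, then every sequence of publicly randomized codebooks with composition $P$ has $\adv\to2$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:stream}.\end{IEEEproof}

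\begin{theorem}
\label{th:query}
Consider $(\mu,\kappa)$-query observers, chosen after the codebook is fixed, and let
\[
R^*\triangleq\min\big\{I(X;Z),\ \IB_\mu(X;Z)+\kappa\big\}.
\]
If $R>R^*$, then the expectation of $\adv$ over the random codebook tends to $0$. If $R<R^*$, then every sequence of fixed codebooks with composition $P$ has $\adv\to2$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:query}.\end{IEEEproof}

\section{Adaptive Interference Coordination with Limited Memory}
Let $p_{Y,Z|X,S}$ be a compound DMC with a finite state set $\mathbb S$. The state is constant over the block and unknown to the encoder and the decoder. We write $(Y_s,Z_s)$ for the outputs in state $s$. The message $M$ is uniform with rate $R$. The encoder and the decoder share an independent uniform key $J$ of rate $R_0\ge0$, which the observer does not see. As in \cite{mylonakis}, the encoder has no private randomness, so $X^n$ is a function of $(M,J,\Omega)$. For each state we are given a target $Q_s$, a precision $\Delta_s\ge0$ and a memory $\mu_s>0$.

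\begin{definition}[Achievability and capacity region]
A pair $(R,R_0)$ is achievable if one sequence of codes has the following two properties in every state $s$. The probability of decoding error tends to $0$, and $Z^n$ is $\mu_s$-coordinated with some PMF $Q_s'$ such that $V(Q_s,Q_s')\le\Delta_s$. The capacity region $C$ is the closure of the set of achievable pairs.
\end{definition}

\begin{theorem}
\label{th:compound}
In both the streaming model and the query model,
\[
C=\mathbf{Cl}\left\{(R,R_0)\in\mathbb R_+^2:\
\begin{array}{l}
\text{there is a PMF $p_X$ such that, for all $s\in\mathbb S$,}\\
V(Q_s,p_{Z_s})\le\Delta_s,\\
R\le I(X;Y_s),\\
R+R_0\ge\IB_{\mu_s}(X;Z_s)
\end{array}\right\}.
\]
Pairs which satisfy the rate inequalities strictly are achievable.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:compound}.\end{IEEEproof}

As all $\mu_s\to0$, the last constraint vanishes and we obtain the expressions of \cite[Theorems 1 and 3]{mylonakis}, with PMFs in place of types. For $\mu_s\ge\log|\mathbb Z|$ it becomes the condition $R+R_0\ge I(X;Z_s)$ of strong coordination.

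\begin{remark}[A critical memory]
Take one state, $\Delta=0$, no key and a uniform target. Let the observer and the receiver have binary symmetric channels with crossover probabilities $\alpha<\beta<\frac12$, respectively. Let $h_2$ be the binary entropy and $*$ binary convolution. Mrs.\ Gerber's lemma \cite{wz} gives $\IB_\mu=1-h_2\big(\alpha*h_2^{-1}(1-\mu)\big)$ for $\mu\le1$. Put
\[
\mu^*\triangleq1-h_2\Big(\frac{\beta-\alpha}{1-2\alpha}\Big).
\]
For $\mu<\mu^*$, rates arbitrarily close to the unconstrained capacity $1-h_2(\beta)$ are achievable. For $\mu>\mu^*$, no rate is. With $\alpha=0.1$ and $\beta=0.2$, the capacity is about $0.278$ and $\mu^*\approx0.456$.
\end{remark}

\section{Confidential Interference Coordination}
We now take a single DMC $p_{Y,Z|X}$, not necessarily degraded, and a target $Q$ which is the law of $Z$ for some input PMF. There is no key, and the encoder may use private randomness.

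\begin{definition}[Achievability and capacity]
A rate $R$ is achievable if a sequence of codes has vanishing error probability and makes $Z^n$ confidentially $\mu$-coordinated with $Q$. The supremum of these rates is $C_{\mathrm{conf}}(Q,\mu)$.
\end{definition}

\begin{theorem}
\label{th:secret}
In both the streaming model and the query model,
\[
C_{\mathrm{conf}}(Q,\mu)=\sup\big[I(U;Y)-\IB_\mu(U;Z)\big],
\]
where the supremum is over finite $U$ with $U-X-(Y,Z)$ and $p_Z=Q$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:secret}.\end{IEEEproof}

For large $\mu$ the criterion is the variational form of the effective secrecy of Hou and Kramer \cite{hou}, and optimizing over $Q$ gives the Csisz\'ar--K\"orner formula \cite{ck}. For $Y=Z=X$ we get the bounded-storage rate $(H(Q)-\mu)^+$. Theorem \ref{th:secret} shows how noise and limited storage combine between these cases.

\begin{remark}[Removing the coins]
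If $I(U;Y)>\mu$, then rates below $I(U;Y)-\IB_\mu(U;Z)$ are achieved against streaming observers by fixed codes. Indeed, the code of Appendix \ref{app:secret} can then be given $N\ge2^{n(\mu+\gamma)}$ words in total, for some $\gamma>0$. For an observer which uses no coins, $V(p_{M,O},p_{M,\tilde O})$ is a function of these independent words. Its mean tends to $0$ uniformly over observers, and one word changes it by at most $2/N$. There are $2^{O(n^22^{n\mu})}$ such observers, so McDiarmid's inequality and a union bound apply.
\end{remark}

\section{Two-Node Coordination}
We finally turn to the basic network of \cite{cpc,cuff}. Let $Q$ be a PMF on $\mathbb X\times\mathbb Y$. Two nodes share a uniform key $J$ of rate $R_0$. The first sees $X^n\sim Q_X^n$, independent of $J$, and sends a message $M$ of rate $R$ over a noiseless link. The second produces $Y^n$ from $(M,J)$. Both may use private randomness. The observer sees only the pairs $Z_i=(X_i,Y_i)$.

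\begin{definition}[Achievability and rate region]
A pair $(R,R_0)$ is achievable if a sequence of codes makes $Z^n$ $\mu$-coordinated with $Q$. The closure of the set of these pairs is $C_2(Q,\mu)$.
\end{definition}

\begin{theorem}
\label{th:twonode}
In the query model,
\[
C_2(Q,\mu)=\mathbf{Cl}\left\{(R,R_0)\in\mathbb R_+^2:\
\begin{array}{l}
\text{there is a finite $U$ with $X-U-Y$, $(X,Y)\sim Q$,}\\
R\ge I(X;U),\\
R+R_0\ge\IB_\mu\big(U;(X,Y)\big)
\end{array}\right\}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:twonode}.\end{IEEEproof}

For $\mu\le I(X;Y)$, the choice $U=Y$ shows that this is exactly the empirical region $R\ge I(X;Y)$ of \cite{cpc}. For $\mu\ge H(X,Y)$ it is the strong region of \cite{cuff}. Thus, at $R_0=0$, the least rate moves from the mutual information to Wyner's common information \cite{wyner} as the memory grows.

\appendices

\section{Proof of Theorem \ref{th:stream}}
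\label{app:stream}
The lemmas used in the proofs are collected in Appendices \ref{app:kernels} and \ref{app:conv}. We need one more notion.

\begin{definition}[Kernel and its norm]
\label{def:kernel}
Fix $a,b\in(0,1)$. Let $\nu$ be a measure on a finite set of indices and $q$ a PMF on a finite set of states, both with positive masses. A kernel is a function $K(m,o)\ge0$. Its norm $\|K\|_\nu$ is the least constant such that
\[
\sum_{m,o}\nu(m)q(o)K(m,o)f(m)g(o)\le\|K\|_\nu\,\|f\|_{L^{1/a}(\nu)}\|g\|_{L^{1/b}(q)}\qquad\text{for all }f,g\ge0.
\]
We omit $\nu$ when it is the uniform PMF on $[N]$.
\end{definition}

\paragraph*{\bf Achievability}
We follow the likelihood ratio between the index and the observer's state through the block. A bound on its norm shows that it is rarely large. Truncating it then allows the bound on the norm to be carried one step further.

\emph{Setup.} Delete the letters of probability zero under $P$ or $Q$, and write $\IB=\IB_\mu(X;Z)$. Fix $\gamma>0$ with $R>\IB+6\gamma$ and put $\Lambda\triangleq2^{n(\IB+3\gamma)}$. Take $\lambda,w,a_0$ and the sets $G_\ell$ from Lemma \ref{lem:hyper}. Fix $0<a\le\min\{a_0,\gamma/(R+1)\}$ and $b=1-\lambda a$. Throughout, $n$ is large.

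Split the time axis into a constant number $k$ of intervals whose lengths differ by at most one. Choose $k$ so large that $P_{\min}^{\ell}\ge2^{-n\gamma}$ for each interval length $\ell$. Let $n_j$ be the end of interval $j$, with $n_0=0$, and let $\mathbf x_j(m)$ be the part of the $m$-th word in that interval.

Fix an observer. Given the codebook, let $q_j$ be the ideal law of $O_{n_j}$, restricted to its support. Its masses are at least $Q_{\min}^n$. Let $\pi_j(\cdot|m)$ be the law of $O_{n_j}$ when the $m$-th word is sent. Both depend only on the first $j$ intervals of the codebook. We construct kernels $K_j$ with respect to $q_j$, depending only on the same intervals, such that
\begin{align}
&K_j\le\Lambda,\qquad q_j(o)K_j(m,o)\le\pi_j(o|m),\label{eq:invA}\\
&\|K_j\|\le\Gamma_j\triangleq(cn^2)^j2^{awn_j},\label{eq:invB}
\end{align}
where $c\ge1$ is the constant of Lemma \ref{lem:sub}. For any kernel on $[N]$, define
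\[
K^\circ(o)\triangleq\frac1N\sum_mK(m,o),\qquad d(K)\triangleq\sum_oq(o)\big(1-K^\circ(o)\big)^+ .
\]
By \eqref{eq:invA}, the two laws of the record given the codebook are at distance at most $2d(K_k)$. It is therefore enough to show that $\E\,d(K_k)$ is exponentially small, uniformly over observers. We start with $K_0\equiv1$, which has norm $1$ and $d(K_0)=0$.

\emph{Reading an interval.} Condition on the first $j-1$ intervals of the codebook, and let $\ell$ be the length of interval $j$. For $\mathbf x\in\mathbb X^\ell$ and $\mathbf z\in\mathbb Z^\ell$, let $L(\mathbf x,\mathbf z)=W^\ell(\mathbf z|\mathbf x)/Q^\ell(\mathbf z)$. Then $L(\mathbf x,\mathbf z)\le1/P^\ell(\mathbf x)\le2^{n\gamma}$. With respect to $q_{j-1}\times Q^\ell$, define
\[
\tilde K\big(m,(o,\mathbf z)\big)\triangleq K_{j-1}(m,o)\,L\big(\mathbf x_j(m),\mathbf z\big)\,\one\{\mathbf z\in G_\ell\}.
\]
The subcode $\mathbb C_{\mathbf x}=\{m:\mathbf x_j(m)=\mathbf x\}$ contains each index independently with probability $p_{\mathbf x}=P^\ell(\mathbf x)$, and $p_{\mathbf x}N\ge\Lambda2^{2n\gamma}$. The kernel $K_{j-1}$ is fixed by our conditioning. This is where we use that the coins are announced as time passes.

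Give each point of $\mathbb C_{\mathbf x}$ the mass $1/(p_{\mathbf x}N)$, and call this measure $\nu_{\mathbf x}$. By Lemma \ref{lem:sub}, except with probability $2^{n\gamma-n^2}$,
\begin{equation}
\|K_{j-1}\|_{\nu_{\mathbf x}}\le cn^2\Gamma_{j-1}\qquad\text{for all }\mathbf x.
\label{eq:good}
\end{equation}
Assume \eqref{eq:good}. Given $f(m)\ge0$ and $g(o,\mathbf z)\ge0$, put
\[
\tilde f(\mathbf x)=\|f\|_{L^{1/a}(\nu_{\mathbf x})},\qquad\tilde g(\mathbf z)=\|g(\cdot,\mathbf z)\|_{L^{1/b}(q_{j-1})}.
\]
The $L^{1/a}(P^\ell)$ norm of $\tilde f$ equals $\|f\|_{1/a}$, and the $L^{1/b}(Q^\ell)$ norm of $\tilde g$ equals $\|g\|_{1/b}$. Grouping the indices by subcode, the bilinear form of $\tilde K$ is
\begin{align*}
&\sum_{\mathbf x}\sum_{\mathbf z\in G_\ell}p_{\mathbf x}W^\ell(\mathbf z|\mathbf x)\sum_{m\in\mathbb C_{\mathbf x},\,o}\nu_{\mathbf x}(m)q_{j-1}(o)K_{j-1}(m,o)f(m)g(o,\mathbf z)\\
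&\quad\le cn^2\Gamma_{j-1}\sum_{\mathbf x}\sum_{\mathbf z\in G_\ell}p_{\mathbf x}W^\ell(\mathbf z|\mathbf x)\tilde f(\mathbf x)\tilde g(\mathbf z)
\ \le\ cn^2\Gamma_{j-1}2^{aw\ell}\|f\|_{1/a}\|g\|_{1/b},
\end{align*}
where the last step is Lemma \ref{lem:hyper}. Hence $\|\tilde K\|\le\Gamma_j$.

Next we bound $d(\tilde K)$, without assuming \eqref{eq:good}. Over the choice of the $j$-th interval of the codebook, $\tilde K^\circ(o,\mathbf z)$ has mean $K_{j-1}^\circ(o)\one\{\mathbf z\in G_\ell\}$. Its variance is at most
\[
\Lambda2^{n\gamma}K^\circ_{j-1}(o)/N\le2^{-2n\gamma}K^\circ_{j-1}(o).
\]
Since $\sum_oq_{j-1}(o)K^\circ_{j-1}(o)\le1$ by \eqref{eq:invA}, the Cauchy--Schwarz inequality gives
\begin{equation}
\E\,d(\tilde K)\le d(K_{j-1})+Q^\ell(G_\ell^{\,c})+2^{-n\gamma}.
\label{eq:def1}
\end{equation}

\emph{Updating the memory.} The new state is $\varphi(o,\mathbf z)$, for a map $\varphi$ which may depend on all of the first $j$ intervals of the codebook. Let $\bar K(m,o')$ be the conditional mean of $\tilde K(m,\cdot)$ under $q_{j-1}\times Q^\ell$, given $\varphi=o'$. Then
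\[
q_j(o')\bar K(m,o')\le\sum_{(o,\mathbf z):\,\varphi(o,\mathbf z)=o'}\pi_{j-1}(o|m)W^\ell\big(\mathbf z|\mathbf x_j(m)\big)\le\pi_j(o'|m).
\]
Testing $\tilde K$ on functions $g\circ\varphi$ shows that $\|\bar K\|\le\|\tilde K\|$. Jensen's inequality shows that $d(\bar K)\le d(\tilde K)$. These facts hold for every $\varphi$.

\emph{Truncation.} Put $K_j=\bar K\,\one\{\bar K\le\Lambda\}$ if \eqref{eq:good} holds, and $K_j=0$ otherwise. Then \eqref{eq:invA} and \eqref{eq:invB} hold. Let $\delta=a/(1-a)$. If \eqref{eq:good} holds, Lemma \ref{lem:tail} and the bound $w+\lambda\mu\le\IB+2\gamma$ give
\[
d(K_j)-d(\bar K)\le\big(\Gamma_j^{1/a}2^{n\lambda\mu}/\Lambda\big)^\delta\le(cn^2)^{k\delta/a}2^{-n\gamma\delta}.
\]
Otherwise $d(K_j)=1$. Together with \eqref{eq:def1}, this shows that $\E\,d(K_j)$ exceeds $\E\,d(K_{j-1})$ by at most an exponentially small amount which does not depend on the observer. Summing over the $k$ intervals proves the claim.

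\paragraph*{\bf Converse}
By \eqref{eq:lip}, there are $0<\mu'<\mu$, $\gamma>0$ and a channel $\tau$ from $Z$ to $T$ with $I(Q,\tau)\le\mu'$ and $R<I(X;T)-2\gamma$. Run the observer of Lemma \ref{lem:sim} with all $\tau_i=\tau$. Let $\mathbb L$ be the list of indices $m$ for which the joint type of $(x^n(m),T^n)$ is within $\epsilon$ of $p_{X,T}$.

Under the ideal law, $T^n$ is i.i.d.\ and independent of the codebook. For small $\epsilon$, the method of types gives
\begin{equation}
\E|\mathbb L|\le N2^{-n(I(X;T)-\gamma)},
\label{eq:list}
\end{equation}
which tends to $0$. Under the true law, $\mathbb L$ contains the transmitted index with probability tending to $1$, by the law of large numbers. So the event ``overflow, or $\mathbb L\ne\emptyset$'' has ideal probability tending to $0$ and true probability tending to $1$. It is determined by the seed, the coins and the record. Fixing the best seed gives $\adv\to2$. \hfill\IEEEQED

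\section{Proof of Theorem \ref{th:query}}
\label{app:query}
\paragraph*{\bf Achievability}
If $R>I(X;Z)$, the ordinary soft-covering lemma \cite{hanverdu,cuff} gives $\E\,V(p_{Z^n},Q^n)\to0$. Otherwise, fix $\gamma>0$ with $R>\IB+\kappa+6\gamma$, and take $\Lambda,\lambda,w,a,b,\delta$ and $G_n$ as in Appendix \ref{app:stream}.

Let $\mathcal A$ be the family of all sets $A\subseteq\mathbb Z^n$ with $Q^n(A)>0$ which occur as a leaf of some observer. There are $2^{O(n2^{n\kappa})}$ circuits, and a leaf is specified by at most $n\mu$ circuits and answers. Hence $\log|\mathcal A|=O(n^22^{n\kappa})$. Define
\[
K(\mathbf x,A)\triangleq\frac{W^n(A\cap G_n|\mathbf x)}{Q^n(A)},\qquad K'\triangleq K\,\one\{K\le\Lambda\}.
\]
For $\mathbf X\sim P^n$, the variable $K'(\mathbf X,A)$ has mean at most $1$ and second moment at most $\Lambda$. The average of $N$ i.i.d.\ nonnegative variables with second moment at most $\Lambda$ falls more than $t$ below its mean with probability at most $e^{-Nt^2/(2\Lambda)}$. Take $t=2^{-n\gamma}$, so that $Nt^2/\Lambda\ge2^{n(\kappa+\gamma)}$. By a union bound, with probability tending to $1$ the codebook satisfies
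\[
\Pr(Z^n\in A)\ge\frac{Q^n(A)}N\sum_mK'\big(x^n(m),A\big)\ge Q^n(A)\big(\E K'(\mathbf X,A)-t\big)\qquad\text{for all }A\in\mathcal A.
\]

Fix such a codebook and any observer. Restricted to the leaves of this observer, with $q(A)=Q^n(A)$, the kernel $K$ has $\|K\|_{P^n}\le2^{awn}$ by Lemma \ref{lem:hyper}. Summing over the leaves and applying Lemma \ref{lem:tail}, we get
\[
\tfrac12V(p_O,p_{\tilde O})\le t+\sum_Aq(A)\big(1-\E K'(\mathbf X,A)\big)\le t+Q^n(G_n^{\,c})+2^{-n\gamma\delta}\to0.
\]

\paragraph*{\bf Converse}
Choose $0<\mu'<\mu$, $\gamma>0$ and $\tau$ with $I(Q,\tau)\le\mu'$ and
\[
R<\min\{I(X;Z),\ I(X;T)+\kappa\}-3\gamma.
\]
Form the list $\mathbb L$ as in Appendix \ref{app:stream}. The observer raises an alarm on overflow or if $|\mathbb L|>2^{n(\kappa-\gamma)}$. Otherwise it asks one more question: is the joint type of $(x^n(m),Z^n)$ within $\epsilon$ of $p_{X,Z}$ for some $m\in\mathbb L$? It raises an alarm if so. This question has a circuit with at most $2^{n\kappa}$ gates for large $n$.

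Under the true law, the transmitted word is typical with both $T^n$ and $Z^n$ with probability tending to $1$, and then the alarm is raised. Under the ideal law, \eqref{eq:list} bounds the probability of a long list by $2^{-n\gamma}$. For small $\epsilon$, the probability that any word is typical with $Z^n$ is at most $N2^{-n(I(X;Z)-\gamma)}\to0$. Overflow also has vanishing probability. Fixing the best seed gives $\adv\to2$. \hfill\IEEEQED

\section{Proof of Theorem \ref{th:compound}}
\label{app:compound}
\paragraph*{\bf Achievability}
Fix $p_X$ with $V(Q_s,p_{Z_s})\le\Delta_s$ for all $s$. Let $R+R_0>\max_s\IB_{\mu_s}(X;Z_s)$, and let $R<\min_sI(X;Y_s)$ or $R=0$. Use a random codebook indexed by the pairs of message and key.

For each key, the decoder faces a random code of rate $R$ on a finite compound channel. Its average error probability tends to $0$ in every state \cite{bbt}. In the streaming model we announce the columns of the codebook as coins, and Theorem \ref{th:stream} gives $\mu_s$-coordination with $p_{Z_s}$. In the query model we apply Theorem \ref{th:query} with a small $\kappa$. The expected sum, over all states, of the error probabilities and the advantages tends to $0$, so some sequence of fixed codebooks works. Taking the closure gives the stated region.

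\paragraph*{\bf Converse}
Let $P_n=\frac1n\sum_ip_{X_i}$, and pass to a subsequence on which $P_n\to p_X$. Fano's inequality and the concavity of mutual information give $R\le I(X;Y_s)$ for every $s$. By Lemma \ref{lem:entropy}, $p_{Z_s}=Q_s'$, so $V(Q_s,p_{Z_s})\le\Delta_s$.

Fix $s$, a number $0<\mu'<\mu_s$ and a channel $\tau$ with $I(Q_s',\tau)\le\mu'$. Let $T^n$ be the output of $\tau^n$ on $Z^n$ in state $s$, and let $T$ be the output of $\tau$ on $Z_s$. Since $X^n$ is a function of $(M,J,\Omega)$, Lemma \ref{lem:entropy} gives
\[
n(R+R_0)+2\ge I(X^n;T^n|\Omega)=H(T^n|\Omega)-\sum_iH(T_i|X_i)\ge nI(X;T)-o(n).
\]
Hence $R+R_0\ge\IB_{\mu'}(X;Z_s)$. Let $\mu'\uparrow\mu_s$ and use \eqref{eq:lip}. \hfill\IEEEQED

\section{Proof of Theorem \ref{th:secret}}
\label{app:secret}
\paragraph*{\bf Achievability}
The rate $0$ is achieved by an i.i.d.\ input. Otherwise, take $R'>\IB_\mu(U;Z)$ with $R+R'<I(U;Y)$. For each message, draw an independent random subcode of rate $R'$ from $p_U$. The encoder sends a uniformly chosen word of the subcode through $p_{X|U}$, letter by letter. The decoder recovers this word with vanishing average error probability.

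The distance in Definition \ref{def:coord} is the average over $m$ of the distance given $M=m$. In the streaming model, fix the other subcodes and apply Theorem \ref{th:stream} to the $m$-th subcode and the channel $p_{Z|U}$. In the query model, apply Theorem \ref{th:query} to that subcode with a small $\kappa$, and then select a fixed code. In both cases the bound does not depend on $m$ and tends to $0$.

\paragraph*{\bf Converse}
Fix $0<\mu'<\mu$. Let $\mathcal T$ be the compact set of channels $\tau$ from $\mathbb Z$ to $\mathbb T$ with $I(Q,\tau)\le\mu'$. Let $T_i$ be the output of $\tau_i\in\mathcal T$ on $Z_i$, where the $\tau_i$ are chosen below. Put $\Theta=(\Omega,M)$ and $U_i=(\Theta,T^{i-1},Y_{i+1}^n)$. Then $U_i-X_i-(Y_i,Z_i)$ is a Markov chain. We have
\begin{align*}
nR&\le\sum_iH(Y_i)-H(Y^n|\Theta)+o(n),\\
H(T^n|\Theta)&\ge\sum_iH(Q\tau_i)-o(n),\\
H(T^n|\Theta)-H(Y^n|\Theta)&=\sum_i\big[H(T_i|U_i)-H(Y_i|U_i)\big].
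\end{align*}
The first line follows from Fano's inequality and the second from Lemma \ref{lem:entropy}. The third follows by telescoping $H(T^i,Y_{i+1}^n|\Theta)$, as in \cite{ck}. Therefore
\begin{equation}
nR\le\sum_i\Big[I(U_i;Y_i)-\big\{H(Q\tau_i)-H(T_i|U_i)\big\}\Big]+o(n),
\label{eq:greedy}
\end{equation}
uniformly over the choice of the $\tau_i$.

The law of $(U_i,X_i)$ depends only on $\tau_1,\dots,\tau_{i-1}$. We may thus choose $\tau_1,\tau_2,\dots$ in turn, so that $\tau_i$ maximizes the $i$-th expression in braces. With the resulting $U_i$ held fixed, \eqref{eq:greedy} remains true if the braces are evaluated with any single $\tau\in\mathcal T$. Let $\iota$ be uniform on $[n]$ and independent of everything else, and put $U^{(n)}=(U_\iota,\iota)$. Writing $T^\tau$ for the output of $\tau$ on $Z_\iota$, we get
\[
R\le I(U^{(n)};Y_\iota)-H(Q\tau)+H(T^\tau|U^{(n)})+o(1)\qquad\text{for all }\tau\in\mathcal T.
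\]
Pass to a subsequence on which the law of $X_\iota$ converges. By Lemma \ref{lem:entropy}, the limit induces $p_Z=Q$. For every $\epsilon>0$, Lemma \ref{lem:compact} now gives an admissible $U$ with $R\le I(U;Y)-\IB_{\mu'}(U;Z)+2\epsilon$. Use \eqref{eq:lip}, and let $\epsilon\to0$ and $\mu'\uparrow\mu$. \hfill\IEEEQED

\section{Proof of Theorem \ref{th:twonode}}
\label{app:twonode}
\paragraph*{\bf Achievability}
We use the likelihood encoder of \cite{cuff}. Let $R>I(X;U)$ and $R+R_0>\IB_\mu(U;Z)$. Draw a random codebook from $p_U$, indexed by message and key. Consider the auxiliary law in which $(M,J)$ is uniform and the selected word is sent through $p_{X|U}p_{Y|U}$.

By ordinary soft covering, the law of $(J,X^n)$ is within $o(1)$ of $p_J\times Q_X^n$ in expectation. By Theorem \ref{th:query}, the expected advantage tends to $0$ for a small $\kappa$. Fix codebooks for which both quantities tend to $0$.

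The first node draws $M$ from its auxiliary conditional law given $(X^n,J)$, and arbitrarily where that law is undefined. The second sends the selected word through $p_{Y|U}$. The true and auxiliary laws differ only through the marginal of $(J,X^n)$, so they are within $o(1)$ of each other. The true advantage therefore tends to $0$.

\paragraph*{\bf Converse}
Let $U^{(n)}=(M,J,\iota)$, with $\iota$ as above. Given $U^{(n)}$, the variables $X_\iota$ and $Y_\iota$ are independent. By Lemma \ref{lem:entropy}, their joint law tends to $Q$. Since $X^n$ is i.i.d.\ and independent of $J$,
\[
nR+1\ge I(X^n;M,J)\ge n\big[H(Q_X)-H(X_\iota|U^{(n)})\big].
\]
Let $0<\mu'<\mu$. For every $\tau$ with $I(Q,\tau)\le\mu'$, Lemma \ref{lem:entropy} gives
\[
n(R+R_0)+2\ge I(M,J;T^n)\ge n\big[H(Q\tau)-H(T_\iota|U^{(n)})\big]-o(n).
\]
Apply Lemma \ref{lem:compact} to the compact set of product PMFs on $\mathbb X\times\mathbb Y$. For every $\epsilon>0$, it gives a finite $U$ with $X-U-Y$ and $(X,Y)\sim Q$, such that $R\ge I(X;U)-\epsilon$ and $R+R_0\ge\IB_{\mu'}(U;Z)-\epsilon$. By \eqref{eq:lip}, the pair $(R,R_0)$ lies in the stated closure. \hfill\IEEEQED

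\section{Three Lemmas on Kernels}
\label{app:kernels}
The first lemma is a functional form of the image-size bound of Ahlswede, G\'acs and K\"orner \cite{agk}. Its proof combines the duality between entropic and functional inequalities (see \cite{lccv}) with a penalty for violating the channel law (see \cite{tyagi}).

\begin{lemma}
\label{lem:hyper}
Let $(X,Z)$ have marginals $P$ and $Q$ with full support, and let $\mu,\gamma>0$. There exist $\lambda\in(0,1]$, $w\ge0$, $a_0\in(0,\frac12]$ and sets $G_\ell\subseteq\mathbb Z^\ell$ with the following properties. First, $w+\lambda\mu\le\IB_\mu(X;Z)+2\gamma$. Second, $Q^\ell(G_\ell^{\,c})\to0$ exponentially fast. Third, for $0<a\le a_0$, $b=1-\lambda a$, i.i.d.\ pairs $(X_i,Z_i)$ and all $f,g\ge0$,
\[
\E\big[f(X^\ell)g(Z^\ell)\one\{Z^\ell\in G_\ell\}\big]\le2^{aw\ell}\|f\|_{L^{1/a}(P^\ell)}\|g\|_{L^{1/b}(Q^\ell)}.
\]
\end{lemma}
\begin{IEEEproof}
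Let $\lambda_0\in[0,1]$ be a supergradient of $t\mapsto\IB_t$ at $\mu$, and let $\lambda=\min\{1,\lambda_0+\gamma/(2\mu)\}$. For every chain $X-Z-T$,
\[
I(X;T)-\lambda I(Z;T)\le\IB_\mu-\lambda_0\mu\le\phi\triangleq\IB_\mu-\lambda\mu+\gamma/2.
\]
For a PMF $r$ on $\mathbb Z$, let $\psi(r)=D(r\,p_{X|Z}\|P)-\lambda D(r\|Q)$. The left side above equals $\sum_tp_T(t)\psi(p_{Z|T=t})$. So the upper concave envelope of $\psi$ is at most $\phi$ at the interior point $Q$. A supporting hyperplane gives a function $u_0$ on $\mathbb Z$ with $\E_Qu_0\le\phi$ and $\psi(r)\le\E_ru_0$ for all $r$. Put
\[
u=u_0+\gamma/2,\qquad w=\E_Qu+\gamma,\qquad G_\ell=\Big\{\mathbf z:\sum_iu(z_i)\le\ell w\Big\}.
\]
Then $w\ge0$ because $\psi(Q)=0$. The first property follows from the definition of $\phi$, and the second from Hoeffding's inequality.

On the compact set of joint PMFs $\rho\ll p_{X,Z}$, consider the continuous functions
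\[
\Phi(\rho)=D(\rho_X\|P)-\lambda D(\rho_Z\|Q)-\E_\rho u,\qquad\Psi(\rho)=D(\rho\|p_{X,Z})-D(\rho_Z\|Q)\ge0.
\]
If $\Psi(\rho)=0$, then $\rho_X=\rho_Zp_{X|Z}$ and $\Phi(\rho)\le-\gamma/2$. Hence $\Psi$ is bounded away from $0$ on the compact set $\{\Phi\ge0\}$. Thus $a\Phi\le\Psi$ everywhere for all small $a>0$, that is,
\[
aD(\rho_X\|P)+bD(\rho_Z\|Q)\le D(\rho\|p_{X,Z})+a\E_\rho u .
\]
For positive $f$ and $g$, the Gibbs variational principle now gives
\begin{align*}
\log\E\big[f(X)g(Z)2^{-au(Z)}\big]
&=\max_\rho\big\{\E_\rho[\log f+\log g-au]-D(\rho\|p_{X,Z})\big\}\\
&\le\max_{\rho_X}\big\{\E_{\rho_X}\log f-aD(\rho_X\|P)\big\}+\max_{\rho_Z}\big\{\E_{\rho_Z}\log g-bD(\rho_Z\|Q)\big\}\\
&=\log\big(\|f\|_{1/a}\|g\|_{1/b}\big).
\end{align*}
The inequality extends to $f,g\ge0$ by continuity. Applying it to one coordinate at a time gives
\[
\E\big[f(X^\ell)g(Z^\ell)2^{-a\sum_iu(Z_i)}\big]\le\|f\|_{1/a}\|g\|_{1/b}.
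\]
Restricting to $G_\ell$ proves the third property.
\end{IEEEproof}

\begin{lemma}
\label{lem:tail}
Let $0<a\le\frac12$, $\lambda\in(0,1]$, $b=1-\lambda a$ and $\delta=a/(1-a)$. If $\nu$ is a PMF and $q$ has at most $2^{n\mu}$ atoms, then for every kernel $K$ and every $\Lambda>0$,
\[
\E_{\nu\times q}\big[K\,\one\{K>\Lambda\}\big]\le\big(\|K\|_\nu^{1/a}\,2^{n\lambda\mu}/\Lambda\big)^\delta .
\]
\end{lemma}
\begin{IEEEproof}
Take $g$ to be the indicator of one state $o$. The exponent dual to $1/a$ is $1+\delta$, so $\|K(\cdot,o)\|_{L^{1+\delta}(\nu)}\le\|K\|_\nu\,q(o)^{-\lambda a}$. Since $a(1+\delta)=\delta$ and $\lambda\delta\le1$,
\[
\E K^{1+\delta}\le\|K\|_\nu^{\delta/a}\sum_oq(o)^{1-\lambda\delta}\le\|K\|_\nu^{\delta/a}2^{n\mu\lambda\delta}.
\]
Finally, $K\one\{K>\Lambda\}\le K^{1+\delta}\Lambda^{-\delta}$.
\end{IEEEproof}

In the next lemma there are too many sets of states for a union bound. We replace an extremal set by one which is described by a few indices. This step is an instance of Maurey's empirical method, which was used for subsampled matrices in \cite{rv}.

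\begin{lemma}[Random subcodes inherit the norm]
\label{lem:sub}
Fix $a\in(0,1)$, $b\in[\frac12,1)$, $\gamma,\mu>0$ and $\eta\in(0,1]$. There is $c\ge1$ such that the following holds for all large $n$. Let $N\le2^{n\gamma/a}$. Let $q$ have at most $2^{n\mu}$ atoms, each of mass at least $\eta^n$. Let $K\le\Lambda$ be a kernel on $[N]$, and let $p\in(0,1]$ satisfy $pN\ge\Lambda2^{2n\gamma}$. Let $\mathbb C$ contain each index independently with probability $p$, and let $\nu$ give mass $1/(pN)$ to each point of $\mathbb C$. Then, with probability at least $1-2^{-n^2}$,
\[
\|K\|_\nu\le cn^2\max\{1,\|K\|\}.
\]
\end{lemma}
\begin{IEEEproof}
Write $K(m,A)=\sum_{o\in A}q(o)K(m,o)$.

\emph{Step 1: the good event.} For an integer $t\in[2^{n\gamma},N]$, let $r=\lceil t/n^2\rceil$. Let $\mathcal A_t$ consist of the nonempty superlevel sets of all functions $\sum_{i=1}^rK(m_i,\cdot)$ with $m_1,\dots,m_r\in[N]$. Then $|\mathcal A_t|\le N^r2^{n\mu}$. For $A'\in\mathcal A_t$, let $\mathrm{Top}(A',t)$ consist of the $\min\{N,\lfloor t/(6p)\rfloor\}$ indices with the largest values of $K(m,A')$, with ties broken in a fixed order. None of these objects depends on $\mathbb C$.

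The binomial variable $|\mathbb C\cap\mathrm{Top}(A',t)|$ has mean at most $t/6$. It is therefore at least $t$ with probability at most $2^{-t}$. Since $\log N=O(n)$, we have $|\mathcal A_t|\le2^{t/2}$ for large $n$. So, with probability at least $1-2^{-n^2}$,
\begin{equation}
|\mathbb C\cap\mathrm{Top}(A',t)|<t\qquad\text{for all such $t$ and all }A'\in\mathcal A_t.
\label{eq:top}
\end{equation}
We assume \eqref{eq:top} from now on. We also assume $\mathbb C\ne\emptyset$, since otherwise there is nothing to prove.

\emph{Step 2: an extremal rectangle.} For $F\subseteq\mathbb C$, let $e(F,A)=\frac1{pN}\sum_{m\in F}K(m,A)$. Let $v$ be the maximum of
\[
\frac{e(F,A)}{\nu(F)^aq(A)^b}
\]
over nonempty $F\subseteq\mathbb C$ and nonempty $A$, and let $(F,A)$ attain it. Suppose that $v>1$. Put $t=|F|$ and $\theta=e(F,A)/q(A)$, so that
\[
v=\theta\,q(A)^{1-b}(pN/t)^a .
\]
Then $v\le\theta N^a$, which gives $\theta>2^{-n\gamma}$. Also $\theta\le t\Lambda/(pN)$, which gives $t\ge2^{n\gamma}$.

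Let $h(o)=\frac1{pN}\sum_{m\in F}K(m,o)$. Deleting one element of $F$ or of $A$ cannot increase the ratio. Using $(1-y)^a\le1-ay$ and $(1-y)^b\le1-by$, we obtain
\begin{equation}
K(m,A)\ge a\theta q(A)\frac{pN}t\quad(m\in F),\qquad h(o)\ge b\theta\ge\frac\theta2\quad(o\in A).
\label{eq:mindeg}
\end{equation}

\emph{Step 3: a short description.} Draw $m_1,\dots,m_r$ independently and uniformly from $F$, and put
\[
h'(o)=\frac t{rpN}\sum_{i=1}^rK(m_i,o).
\]
Its mean is $h(o)$, and each of its $r$ terms is at most $n^2\Lambda/(pN)\le\theta n^22^{-n\gamma}$. Call $o$ misplaced if $h(o)\ge\theta/2$ and $h'(o)<\theta/4$, or if $h(o)\le\theta/8$ and $h'(o)\ge\theta/4$. By the Chernoff bounds, a given state is misplaced with probability at most $\exp(-2^{n\gamma}/(24n^2))$. There are at most $2^{n\mu}$ states, so some draw misplaces none.

For this draw, the set $A'=\{h'\ge\theta/4\}$ belongs to $\mathcal A_t$ and satisfies $A\subseteq A'\subseteq\{h>\theta/8\}$. By the definition of $v$,
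\[
\frac\theta8q(A')\le e(F,A')\le v\,\nu(F)^aq(A')^b=\theta q(A)^{1-b}q(A')^b .
\]
Thus $q(A')\le8^{1/(1-b)}q(A)$.

\emph{Step 4: back to the full code.} By \eqref{eq:top}, some $m_0\in F$ lies outside $\mathrm{Top}(A',t)$. The set $F^*=\mathrm{Top}(A',t)\cup\{m_0\}$ then has at least $t/(6p)$ elements. Each $m\in F^*$ has $K(m,A')\ge K(m_0,A')\ge K(m_0,A)$. Testing $K$ on the indicators of $F^*$ and $A'$, and using \eqref{eq:mindeg}, we get
\[
\|K\|\ge\Big(\frac t{6pN}\Big)^{1-a}\,\frac{a\theta q(A)\,pN/t}{q(A')^b}\ge\frac a6\,8^{-b/(1-b)}\,v .
\]
So, whether or not $v>1$, we have $v\le c'\max\{1,\|K\|\}$ with $c'$ depending only on $a$ and $b$.

\emph{Step 5: from rectangles to functions.} Let $f$ and $g$ have norm $1$ in $L^{1/a}(\nu)$ and $L^{1/b}(q)$. Decomposing them into level sets bounds the bilinear form by
\[
v\int_0^\infty\nu(f>y)^a\,dy\int_0^\infty q(g>y)^b\,dy .
\]
We have $\nu(f>y)^a\le\min\{\nu(\mathbb C)^a,1/y\}$ and $f\le(pN)^a$. So the first integral is at most $1+a\ln|\mathbb C|=O(n)$. In the same way, the second is at most $1+bn\ln(1/\eta)$. This proves the lemma.
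\end{IEEEproof}

\section{Three Lemmas for the Converses}
\label{app:conv}
In Lemmas \ref{lem:sim} and \ref{lem:entropy}, we fix $Q$ and $0<\mu'<\mu$. The channels $\tau_1,\dots,\tau_n$ go from $\mathbb Z$ to an alphabet $\mathbb T$ with $|\mathbb Z|+1$ letters and satisfy $I(Q,\tau_i)\le\mu'$. All limits are uniform over such channels.

\begin{lemma}
\label{lem:sim}
There are an independent random seed $\Xi$ and a map $g$ such that $T^n=g(z^n,\Xi)$ has law $\prod_i\tau_i(\cdot|z_i)$ for every $z^n$, with the following property for large $n$. For each value of the seed, there are a streaming observer with memory $\mu$, and a query observer of depth at most $n\mu-1$ with circuits of bounded size, whose records either determine $T^n$ or signal \emph{overflow}. If $Z^n\sim Q^n$, the probability of overflow tends to $0$.
\end{lemma}
\begin{IEEEproof}
We use the strong functional representation lemma of Li and El Gamal \cite{li}. It states that for every finite pair $(\mathbf Z,\mathbf T)$ there is a $\Xi'$, independent of $\mathbf Z$, such that $\mathbf T$ is a function of $(\mathbf Z,\Xi')$ and
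\[
H(\mathbf T|\Xi')\le I(\mathbf Z;\mathbf T)+\log\big(I(\mathbf Z;\mathbf T)+1\big)+4.
\]
Fix $d$ with $\log(d\mu+1)+6\le d(\mu-\mu')/2$. Cut the block into groups of $d$ letters, the last possibly shorter. Apply the lemma independently to each group, with i.i.d.\ input of law $Q$. If a group contains a letter outside the support of $Q$, generate its output from further independent randomness in $\Xi$ and signal overflow.

For each group, the observer writes one flag bit for this event and a Shannon codeword for $\mathbf T$ given $\Xi'$. Under $Q^n$, these lengths are independent and bounded by $d\log(1/Q_{\min})+2$. Their means are at most $d(\mu+\mu')/2$. The observer also signals overflow if the total would exceed $n(3\mu+\mu')/4$. By Chebyshev's inequality, this has probability $O(1/n)$.

Given the seed and the earlier bits, each bit is a function of at most $d$ letters, so it has a circuit of bounded size. A streaming observer needs to store only the bits written so far and the current group.
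\end{IEEEproof}

\begin{lemma}
\label{lem:entropy}
Let $Z^n$ be $\mu$-coordinated with $Q$ in either model, with $\Theta$ as in Definition \ref{def:coord}. Let $T^n$ be the output of $\prod_i\tau_i$ on $Z^n$. Then
\[
H(T^n|\Theta)\ge\sum_iH(Q\tau_i)-o(n)\qquad\text{and}\qquad\max_iV(p_{Z_i},Q)\to0.
\]
\end{lemma}
\begin{IEEEproof}
Use the observer of Lemma \ref{lem:sim}. The true and ideal laws of $(\Theta,\Xi,O)$ are at distance at most $\adv$. So overflow has vanishing probability under both, and
\[
V\Big(p_{\Theta,T^n},\ p_\Theta\times\prod_iQ\tau_i\Big)\to0.
\]
Given $\Theta$, couple $T^n$ with a sequence $\tilde T^n\sim\prod_iQ\tau_i$ so that $\Pr(T^n\ne\tilde T^n)\to0$. Fano's inequality gives $H(\tilde T^n|\Theta)\le H(T^n|\Theta)+o(n)$, which is the first claim.

For the second, let every $\tau_i$ be an erasure channel which passes its input with a fixed probability $\alpha>0$, where $\alpha H(Q)\le\mu'$. Then $\alpha V(p_{Z_i},Q)=V(p_{T_i},Q\tau_i)\to0$ uniformly in $i$.
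\end{IEEEproof}

\begin{lemma}
\label{lem:compact}
Let $\mathcal K$ be a compact set of PMFs on a finite set $\mathbb A$. Let $(U_n,A_n)$ be finite random pairs such that all conditional laws of $A_n$ given $U_n$ lie in $\mathcal K$ and $p_{A_n}\to p$. For every $\epsilon>0$ and every integer $d$, there is a finite pair $(U,A)$ with $A\sim p$ and conditional laws in $\mathcal K$, with the following property. For infinitely many $n$, every channel $\sigma$ from $\mathbb A$ to at most $d$ letters satisfies
\[
\big|H(\sigma(A_n)|U_n)-H(\sigma(A)|U)\big|\le\epsilon ,
\]
where $\sigma(\cdot)$ denotes the channel output.
\end{lemma}
\begin{IEEEproof}
Let $\xi_n$ be the law on $\mathcal K$ of the conditional PMF of $A_n$ given $U_n$. Then $H(\sigma(A_n)|U_n)=\int H(r\sigma)\,d\xi_n(r)$. A subsequence of $\xi_n$ converges weakly to a law $\xi$ with mean $p$. The functions $r\mapsto H(r\sigma)$ are bounded and equicontinuous, so the integrals converge uniformly in $\sigma$.

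Partition $\mathcal K$ into finitely many Borel cells of small diameter. By Carath\'eodory's theorem, the restriction of $\xi$ to each cell can be replaced by a finitely supported measure on the closure of that cell, with the same mass and the same mean. For a fine enough partition, this changes each integral by at most $\epsilon/2$. The resulting law defines $(U,A)$.
\end{IEEEproof}

\end{document}
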